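\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\braket}[2]{\langle{#1}|{#2}\rangle}
\newcommand{\ketbrad}[1]{|{#1}\rangle\!\langle{#1}|}

\begin{document}

\title{Exact Identification of a Quantum Change Point: A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A source emits $n$ particles and, at a uniformly random position, switches from one known pure state to another. Sent\'{\i}s, Calsamiglia and Mu\~noz-Tapia found the largest probability with which this position can be identified without error. We give a short elementary proof of their theorem, for every length and every overlap of the two states. With a suitable choice of signs, the inverse Gram matrix of the hypotheses has no negative entries. The sum of the conclusive elements of the optimal measurement then acts on its range as a stochastic matrix, so it cannot exceed the identity. This observation replaces all the determinant evaluations of the original proof, and it treats the two regimes of the solution at once.
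\end{abstract}
\maketitle

A device that has worked steadily for a long time may, without warning, begin to behave differently. Inferring from its output when this happened is the change point problem, a classical subject of statistics~\cite{page}.

In the quantum version, introduced in Ref.~\cite{qcp}, the output is a string of $n$ particles. Those before the change are in one known pure state, the rest are in another, and all $n$ positions of the change are equally probable. If wrong answers are forbidden and inconclusive ones are allowed, locating the change is a problem of unambiguous discrimination~\cite{chefles}. Sent\'{\i}s, Calsamiglia and Mu\~noz-Tapia solved it in closed form~\cite{exact}. Their solution has two regimes, separated by a critical value of the overlap between the two states.

The proof in Ref.~\cite{exact} exhibits matching primal and dual solutions of a semidefinite program (SDP). Its hard step is to show that the proposed measurement exists, that is, that its inconclusive element is positive semidefinite. Below the critical overlap, this is done by evaluating the leading principal minors of a dense $n\times n$ matrix. Above it, that test degenerates, part of the kernel has to be projected out, and a second, much longer formula for minors is needed. An online protocol found later gives another proof that the optimum is attained for overlaps up to $1/2$~\cite{online}, and the problem has been extended to answers of bounded error~\cite{certified} and to channels~\cite{nakahira}. To our knowledge, the computation of minors has remained the only proof that covers all lengths and overlaps.

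In this Letter we prove the full theorem without computing any determinant. We keep the candidate solution of Ref.~\cite{exact} and show that the positivity of its inconclusive element follows from the signs of the inverse Gram matrix. What is left is to check that $n$ explicit numbers are nonnegative, which takes one factorization.

We first fix the notation. Call the two states $\ket{0}$ and $\ket{\phi}$, with phases chosen so that $c=\braket{0}{\phi}\geq 0$. We assume $c<1$ and $n\geq 3$, and deal with the remaining, immediate, cases at the end. Since a global sign has no physical effect, we may represent a change at position $k$ by
\begin{equation}
\label{states}
\ket{\psi_k}=(-1)^k\,\ket{0}^{\otimes (k-1)}\ket{\phi}^{\otimes (n-k+1)} .
\end{equation}
An unambiguous measurement consists of positive semidefinite operators $F_0,F_1,\ldots,F_n$ that add up to $\openone$ and satisfy $\bra{\psi_l}F_k\ket{\psi_l}=p_k\delta_{kl}$ for $1\leq k,l\leq n$. The numbers $p_k$ are its \emph{efficiencies}, and $P_{\rm s}$ denotes the maximum of $\frac1n\sum_k p_k$ over all such measurements.

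To state the result, let $q=-c$ (with $q^0=1$) and define
\begin{align}
g_k&=\sum_{j=1}^n q^{|k-j|}=\frac{1-c-q^k-q^{n+1-k}}{1+c}\,, \label{g}\\
h_k&=q^{|k-2|}+q^{|n-1-k|}\,. \label{h}
\end{align}
Note that $h_2=1+q^{n-3}>0$. The theorem of Ref.~\cite{exact} says that the efficiencies
\begin{equation}
\label{gamma}
\gamma_k=g_k+t\,h_k\,,\qquad t=\max\{0,-g_2/h_2\}\,,
\end{equation}
are attainable and optimal, and that
\begin{equation}
\label{ps}
P_{\rm s}=\frac{1-c}{1+c}+\frac{2c\,(1-q^n)}{n(1+c)^2}-
\begin{cases}
0\,, & c\leq c^*,\\[3pt]
\dfrac{2g_2^2}{n\,h_2}\,, & c>c^*,
\end{cases}
\end{equation}
where the critical overlap $c^*$ is the smallest positive root of $1-c-c^2-(-c)^{n-1}$.

Our starting point is the Gram matrix $K_{jk}=\braket{\psi_j}{\psi_k}=q^{|j-k|}$. It is a Kac--Murdock--Szeg\H{o} matrix~\cite{kms}, and direct multiplication confirms its well-known tridiagonal inverse,
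\begin{equation}
\label{H}
H=\frac{1}{1-c^2}
\begin{pmatrix}
1 & c & & & \\
c & 1+c^2 & c & & \\
 & \ddots & \ddots & \ddots & \\
 & & c & 1+c^2 & c\\
 & & & c & 1
\end{pmatrix}.
\end{equation}
Thanks to the signs in Eq.~\eqref{states}, \emph{no entry of $H$ is negative}. The reciprocal vectors $\ket{\Phi_k}=\sum_j H_{jk}\ket{\psi_j}$ satisfy $\braket{\Phi_k}{\psi_l}=\delta_{kl}$ and $\braket{\Phi_k}{\Phi_j}=H_{kj}$.

This leads to an optimality criterion that contains no operator inequality. \emph{Suppose that a real vector $w$ and its image $\gamma=Kw$ satisfy, for every $k$,}
\begin{equation}
\label{criterion}
w_k\geq 1\,,\qquad \gamma_k\geq 0\,,\qquad (w_k-1)\,\gamma_k=0\,.
\end{equation}
\emph{Then the operators $E_k=\gamma_k\ketbrad{\Phi_k}$, together with $E_0=\openone-\sum_{k=1}^n E_k$, form an optimal unambiguous measurement with efficiencies $\gamma_k$.}

To see that no measurement does better, let $\{F_k\}$ be unambiguous and put $\ket{v}=\sum_k w_k\ket{\psi_k}$. For $1\leq k\leq n$, positivity gives $F_k\ket{\psi_l}=0$ whenever $l\neq k$. Therefore
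\begin{align}
\sum_{k=1}^n p_k&\leq\sum_{k=1}^n p_k w_k^2=\sum_{k=1}^n\bra{v}F_k\ket{v} \nonumber\\
&\leq\braket{v}{v}=\sum_{k=1}^n w_k\gamma_k=\sum_{k=1}^n\gamma_k\,. \label{upper}
\end{align}

Next we show that the measurement exists. The operators $E_1,\ldots,E_n$ are positive semidefinite and obey $\bra{\psi_l}E_k\ket{\psi_l}=\gamma_k\delta_{kl}$, so we only need their sum $E$ to satisfy $E\leq\openone$. Let $\ket{x}$ be an eigenvector of $E$ with eigenvalue $\lambda>0$, and write $x_j=\braket{\Phi_j}{x}$. Among the indices with $\gamma_k>0$, choose one that maximizes $|x_k|$. This maximum is positive because $E\ket{x}\neq 0$. Applying $\bra{\Phi_k}$ to the eigenvalue equation, we get
\begin{equation}
\label{stochastic}
\lambda|x_k|=\Big|\sum_j H_{kj}\gamma_j x_j\Big|\leq (H\gamma)_k\,|x_k|=w_k|x_k|\,.
\end{equation}
But $w_k=1$, since $\gamma_k>0$. Hence $\lambda\leq 1$, and the criterion is proved. In other words, the matrix $(H_{kj}\gamma_j)$, restricted to the indices of positive efficiency, is stochastic, and Eq.~\eqref{stochastic} is the textbook bound on its eigenvalues~\cite{horn}.

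We now apply the criterion to
\begin{equation}
\label{w}
w_k=1+t\,(\delta_{k,2}+\delta_{k,n-1})\,,
\end{equation}
which, up to signs, is the ansatz of Ref.~\cite{exact}. Its image $Kw$ is the vector $\gamma$ of Eq.~\eqref{gamma}, and both vectors are symmetric under $k\mapsto n+1-k$. By the definition of $t$ we have $w_k\geq1$ and
\begin{equation}
\label{gamma2}
\gamma_2=\gamma_{n-1}=\max\{g_2,0\}\,,
\end{equation}
which vanishes whenever $t>0$. Thus the first and third conditions in Eq.~\eqref{criterion} hold.

It remains to check that $\gamma_k\geq 0$. For $2\leq k\leq n-1$, Eqs.~\eqref{g} and~\eqref{h} give
\begin{align}
g_k&=\frac{1-c}{1+c}-\frac{c^2}{1+c}\,h_k\,, \label{gh}\\
h_2-h_k&=(1-q^{k-2})(1-q^{n-1-k})\geq 0\,. \label{factor}
\end{align}
Setting $k=2$ in Eq.~\eqref{gh} shows that $t\leq c^2/(1+c)$ and that $\gamma_2\leq 1-c$. The first of these bounds yields
\begin{equation}
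\label{interior}
\gamma_k=\gamma_2+\Big(\frac{c^2}{1+c}-t\Big)(h_2-h_k)\geq 0
\end{equation}
for $2\leq k\leq n-1$. The second, combined with the first row of $H\gamma=w$, takes care of the end points:
\begin{equation}
\label{ends}
\gamma_n=\gamma_1=1-c^2-c\,\gamma_2\geq 1-c>0\,.
\end{equation}
The efficiencies~\eqref{gamma} are therefore attainable and optimal, in both regimes.

To add them up, note that $\sum_k h_k=g_2+g_{n-1}=2g_2$. Summing the geometric series in Eq.~\eqref{g}, we find
\begin{equation}
\label{sum}
nP_{\rm s}=n\,\frac{1-c}{1+c}+\frac{2c\,(1-q^n)}{(1+c)^2}+2t\,g_2\,.
\end{equation}
This is Eq.~\eqref{ps}, because $g_2<0$ exactly when $c>c^*$. Indeed, $(1+c)g_2=1-c-c^2-(-c)^{n-1}$. For odd $n$ this polynomial is strictly decreasing on $[0,1]$, and for even $n$ it is $1-c$ times the strictly decreasing polynomial $1-\sum_{j=2}^{n-2}c^j$. (For $n=4$ one has $c^*=1$, and the second regime is empty.)

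Finally, we turn to the cases set aside. For $n\leq 2$ and $c<1$ the criterion applies with all $w_k=1$. It gives $P_{\rm s}=1$ for $n=1$ and $P_{\rm s}=1-c$ for $n=2$, in agreement with the first branch of Eq.~\eqref{ps}. For $c=1$ and $n\geq 2$ the hypotheses coincide, so $P_{\rm s}=0$. This is also the limit of Eq.~\eqref{ps} as $c\to1$, since $\gamma_k>0$ implies $H_{kk}\gamma_k\leq w_k=1$, and thus $\gamma_k\leq 1-c^2$. The proof is complete.

The qualitative features reported in Ref.~\cite{exact} can be read off these formulas. For $c^*<c<1$, Eqs.~\eqref{interior} and~\eqref{ends} become $\gamma_1=\gamma_n=1-c^2$ and
\begin{equation}
\label{product}
\gamma_k=\frac{1-c}{1+c}\;\frac{(1-q^{k-2})(1-q^{n-1-k})}{1+q^{n-3}}
\end{equation}
for $2\leq k\leq n-1$. Each end of the string contributes one factor, which vanishes at the position next to that end and oscillates with decaying amplitude away from it. At fixed $c<1$ and $n\to\infty$, we have $P_{\rm s}\to(1-c)/(1+c)$ and $(1+c)g_2\to 1-c-c^2$. The latter limit shows that $c^*\to(\sqrt5-1)/2$.

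In summary, the optimal measurement for exact identification of a quantum change point is valid because a stochastic matrix has no eigenvalue larger than one. The solution and the vector~\eqref{w} are due to Ref.~\cite{exact}, and Eq.~\eqref{upper} is the usual weak duality bound~\cite{eldar,exact} written out directly. The simplification comes from Eq.~\eqref{stochastic}, which replaces both families of minors and the analysis of the kernel, and from Eq.~\eqref{factor}, which orders the interior efficiencies above $\gamma_2$ in both regimes. The Appendix, which the proof does not use, relates the criterion to known facts about SDPs and extends it to unequal priors.

\appendix

\section{Connection with the SDP}

Let $G_{jk}=c^{|j-k|}$. The primal program of Ref.~\cite{exact} maximizes $\sum_k\gamma_k$ over $\gamma_k\geq0$, subject to $G-\mathrm{diag}(\gamma)$ being positive semidefinite. This is the matrix whose minors are studied there. Its entries are $(-1)^{j+k}\bra{\psi_j}E_0\ket{\psi_k}$, so Eq.~\eqref{stochastic} proves its positivity. The dual solution of Ref.~\cite{exact} corresponds to the rank-one matrix $Z_{jk}=(-1)^{j+k}w_jw_k$.

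The relations $\gamma=Kw$ and~\eqref{criterion} amount to Eldar's optimality conditions~\cite{eldar} for a rank-one dual variable, with the requirement $E_0\geq0$ left out. Our criterion says that this requirement is redundant when $H$ has no negative entries. A related principle is known in optimization, where suitable sign patterns of the data make the semidefinite relaxation of a quadratic program exact~\cite{zhang,kim}.

\section{Unequal priors}

Consider any linearly independent pure states whose Gram matrix $K$, for some choice of phases, has an inverse $H$ with real nonnegative entries. For priors $\eta_k>0$, we claim that the optimal probability of unambiguous identification is
\begin{equation}
\label{qp}
\min\big\{\,w^{T}Kw \;:\; w_k\geq\sqrt{\eta_k}\ \text{ for all } k\,\big\}\,.
\end{equation}

A minimizer $w$ exists because $K$ is positive definite. Varying one coordinate shows that $(Kw)_k\geq0$, with equality if $w_k>\sqrt{\eta_k}$. Put $\gamma_k=(Kw)_k/w_k$ and define $E_k$ and $E$ as before. Then $\sum_j H_{kj}\gamma_jw_j=w_k$ for all $k$. For an eigenvector of $E$ with eigenvalue $\lambda>0$, choose $k$ to maximize $|x_k|/w_k$. Then $x_k\neq0$ and
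\begin{equation}
\lambda|x_k|\leq\sum_j H_{kj}\gamma_jw_j\,\frac{|x_j|}{w_j}\leq|x_k|\,,
\end{equation}
so $E\leq\openone$ and the measurement exists. It succeeds with probability $\sum_k\eta_k\gamma_k=\sum_k w_k^2\gamma_k=w^TKw$. As in Eq.~\eqref{upper}, every unambiguous measurement obeys $\sum_k\eta_kp_k\leq\sum_k w_k^2p_k\leq w^TKw$, which proves the claim.

\end{document}
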